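# A SHORT PROOF OF CONVERGENCE FOR SWIFT-FEDGNN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swift-FedGNN trains a graph neural network on a graph split among clients, consulting cross-client neighbors only in occasional rounds. Its convergence theorem bounds the average squared gradient norm by an $\mathcal O(T^{-1/2})$ term plus a residual. The original proof runs fourteen recursions over the layers and imports a smoothness lemma. We replace all of these with one elementary rule: relative errors add under multiplication. Applied to the chain rule, it controls the sampling error, the cross-client error and the smoothness constant at once. Small counterexamples show that the printed theorem needs corrections. We prove the corrected theorem for all parameters, with a smaller residual. We also prove the printed inequality unchanged whenever the depth and the cross-client period are at least two.

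## 1 INTRODUCTION

**1) Background and Motivation:** In federated graph learning, a node and its neighbors may belong to different clients. Fetching remote neighbors is expensive, and omitting them biases the gradient. Swift-FedGNN [Swift] lets $K$ of the $M$ clients use remote neighbors once every $I$ iterations. The main result of [Swift], its Theorem 5.6, quantifies the resulting error for an $L$-layer graph convolutional network (GCN). We give a short, self-contained proof.

**2) Technical Challenges:** The optimization step is standard. The work lies in two other places.

**Many Errors to Track.** The original proof follows embeddings forward and derivatives backward, for local and full graphs, with and without sampling. Its Lemmas H.3–H.5 contain fourteen layerwise recursions, and Lemmas H.6–H.7 add three gradient comparisons. Smoothness is quoted from Cong et al. (2021).

**Explicit Constants.** The theorem specifies its residual, so an unspecified Lipschitz constant does not suffice. The printed constants also contain two slips. The recurrence $e_j\le c+qe_{j-1}$ is solved with $c^j$ in place of $c(1+\dots+q^{j-1})$, and the maxima bounding the embeddings omit the input layer. In addition, the original proof needs $T\ge ML_F^2$, where $L_F$ is the smoothness constant, although the statement does not say so.

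**3) Our Contributions:**

- We prove one perturbation lemma for the gradient (Lemma 5.4), using one forward induction and one product. It replaces Lemmas H.2–H.7 of [Swift].
- One descent inequality then gives a convergence bound with closed-form constants (Theorem 5.5). This whole argument is in Appendices A.1 and A.2.
- We recover the theorem of [Swift] by comparing constants (Theorem 5.6). Counterexamples show that none of the three corrections can simply be dropped.

## 2 RELATED WORK

**1) Convergence of Sampled and Federated GNN Training:** Cong et al. (2021) bound the smoothness, bias and variance of sampled GCNs in separate lemmas. Ramezani et al. (2022) analyze the residual caused by ignoring edges between machines. Guo et al. (2026) study a different federated algorithm and assume smoothness in the weights. We know of no earlier proof of the Swift-FedGNN theorem besides the original. Our descent step is the usual one for biased gradients, as in Ajalloeian & Stich (2020) and in [Swift] itself.

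**2) Perturbation Bounds for Networks:** Adding relative errors in a product is classical (Higham, 2002, Chapter 3). Related layerwise bounds are given for network outputs by Neyshabur et al. (2018), for GCN outputs by Liao et al. (2021), and for Jacobians by Bernstein et al. (2020). Bounding a gradient by a product of layer norms is also standard; see Béthune et al. (2023). The closest result to Lemma 5.4 is Proposition 1 of Krishnagopal (2026). It rests on Lipschitz continuity of the squared-loss gradient in both weights and graph filters, and is stated with unspecified constants. Our contribution is to combine these ideas into one explicit estimate that suffices for the entire theorem.

## 3 FEDERATED GRAPH LEARNING: PRELIMINARIES

The norm $\|\cdot\|$ is the Frobenius norm. The squared norm of a tuple is the sum of the squared norms of its entries.

An *input* $\xi=(X,P_1,\dots,P_L)$ consists of a feature matrix and one propagation matrix per layer. Absent nodes are padded with zeros. For weights $\theta=(W_1,\dots,W_L)$, the GCN (Kipf & Welling, 2017) computes

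$$H_0=X,\qquad Z_j=P_jH_{j-1}W_j,\qquad H_j=\sigma(Z_j)\qquad(1\le j\le L).\tag{1}$$

Let $\ell^m(H)$ be the average loss of the labeled nodes of client $m$, and put $F^m(\theta;\xi)=\ell^m(H_L)$. Gradients of $F^m$ are taken in $\theta$.

Client $m$ has a full input $\xi^m_{full}$, which includes its cross-client neighbors, and a local input $\xi^m_{local}$, which omits them. The objective is

$$\mathcal L(\theta)=\frac1M\sum_{m=1}^M F^m(\theta;\xi^m_{full}).$$

We write $\theta^*$ for a minimizer and $\Gamma=\mathcal L(\theta_0)-\mathcal L(\theta^*)$.

## 4 THE SWIFT-FEDGNN ALGORITHM

For $t=0,\dots,T-1$, the server performs the update

$$\theta_{t+1}=\theta_t-\alpha g_t,\qquad g_t=\frac1M\sum_{m=1}^M\nabla F^m(\theta_t;\xi_t^m).$$

When $I$ divides $t$, each of $K$ selected clients takes a *cross-client step*, in which $\xi^m_t$ is sampled from $\xi^m_{full}$. Every other step is *local*, with $\xi_t^m$ sampled from $\xi^m_{local}$. Among the $MT$ client steps, the fraction of cross-client steps is

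$$\rho_T=\frac{K\lceil T/I\rceil}{MT}\ \ge\ \rho:=\frac K{IM}.$$

Two inputs are *within* $(\delta_X,\delta_P)$ if their feature matrices differ by at most $\delta_X$ in norm, and corresponding propagation matrices by at most $\delta_P$. As in Tables 15–16 of [Swift], fix three such bounds, uniformly over clients and samples:

| Inputs compared | Bound | Values used in [Swift] |
|---|---|---|
| sampled local and local | $(\delta^l_X,\delta^l_P)$ | $(B^l_{\Delta X},B^l_{\Delta P})$ |
| sampled full and full | $(\delta^f_X,\delta^f_P)$ | $(B^f_{\Delta X},B^f_{\Delta P})$ |
| local and full | $(\delta^r_X,\delta^r_P)$ | $(B^r_X,B_P)$ |

Here $B_P$ is the norm bound of Assumption 5.3, applied to the matrix of cross-client edges.

## 5 THEORETICAL PERFORMANCE ANALYSIS

We use the three assumptions of [Swift].

**Assumption 5.1.** As a function of the node's embedding, each node loss is $C_\ell$-Lipschitz and has an $L_\ell$-Lipschitz gradient. The averages $\ell^m(H)$ inherit both bounds.

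**Assumption 5.2.** The activation acts entrywise, $\sigma(0)=0$, $|\sigma'|\le C_\sigma$, and $\sigma'$ is $L_\sigma$-Lipschitz.

**Assumption 5.3.** All inputs satisfy $\|X\|\le B_X$ and $\|P_j\|\le B_P$. All iterates lie in the convex set $\Theta=\{\theta:\max_j\|W_j\|\le B_W\}$.

The condition $\sigma(0)=0$ and the bounds on sampled inputs are tacit in [Swift], where the proof of Lemma H.3 uses both. We take $C_\ell,C_\sigma,B_X,B_P,B_W$ to be positive and define

$$q=C_\sigma B_PB_W,\qquad G=C_\ell C_\sigma B_PB_Xq^{L-1},\qquad \Lambda=1+\frac{L_\ell B_X}{C_\ell}q^L+\frac{L_\sigma B_X}{C_\sigma^2}\sum_{j=1}^Lq^j.$$

Sampling neighbors, dropping remote neighbors and moving the weights all perturb factors in (1). One lemma therefore covers all three.

**Lemma 5.4.** *Under Assumptions 5.1–5.3, let the inputs $\xi,\tilde\xi$ be within $(\delta_X,\delta_P)$, and let $\theta,\tilde\theta\in\Theta$ satisfy $\max_j\|W_j-\tilde W_j\|\le\delta_W$. Put*

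$$\eta=\frac{\delta_X}{B_X}+L\Big(\frac{\delta_P}{B_P}+\frac{\delta_W}{B_W}\Big).$$

*Then*

$$\|\nabla F^m(\theta;\xi)\|\le\sqrt L\,G,\qquad \|\nabla F^m(\theta;\xi)-\nabla F^m(\tilde\theta;\tilde\xi)\|\le\sqrt L\,G\Lambda\eta.$$

Taking $\tilde\xi=\xi$ shows that $\nabla\mathcal L$ is Lipschitz on $\Theta$ with constant $L^{3/2}G\Lambda/B_W$. Below, $L_F>0$ may be this or any other Lipschitz constant of $\nabla\mathcal L$ on $\Theta$. For $\star\in\{l,f,r\}$, put

$$\beta^\star=G\Lambda\Big(\frac{\delta_X^\star}{B_X}+L\frac{\delta^\star_P}{B_P}\Big).$$

**Theorem 5.5.** *Under Assumptions 5.1–5.3, for every $0<\alpha\le1/L_F$, every $T\ge1$ and every outcome of the sampling,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Gamma}{\alpha T}+L\Big[(1-\rho_T)(\beta^l+\beta^r)^2+\rho_T(\beta^f)^2\Big].\tag{2}$$

The theorem of [Swift] uses constants $B^l_{\Delta G},B^f_{\Delta G},B^r_{\Delta G}$, reproduced in Appendix A.3. We call them *printed* when taken literally, and *corrected* when the two slips from Section 1 are repaired.

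**Theorem 5.6** (the main theorem of [Swift])**.** *Under Assumptions 5.1–5.3, let $\alpha=\min\{\sqrt{M/T},1/L_F\}$. Then*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Gamma}{\sqrt{MT}}+L^2\big(B^l_{\Delta G}+B^r_{\Delta G}\big)^2+\frac{KL^2}{IM}\Big(\big(B^f_{\Delta G}\big)^2-\big(B^l_{\Delta G}+B^r_{\Delta G}\big)^2\Big)\tag{3}$$

*holds in each of the following cases:*

- *(a) with the corrected constants, whenever $T\ge ML_F^2$;*
- *(b) with the printed constants, whenever $T\ge ML_F^2$ and $q\ge2$;*
- *(c) with either set of constants and for every $T$, whenever $I\ge2$ and $L\ge2$.*

*For $T<ML_F^2$, parts (a) and (b) hold with $2L_F\Gamma/T$ as the first term.*

The proofs are in Appendix A. We add three remarks.

(1) Part (a) imposes no condition beyond those used in the original proof. That proof takes both $\alpha\le1/L_F$ and $\alpha=\sqrt{M/T}$, which forces $T\ge ML_F^2$. It also takes $T$ to be a multiple of $I$, which we do not need.

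(2) In part (c), the residual of (3) already bounds $\|\nabla\mathcal L\|^2$ everywhere on $\Theta$, so (3) says nothing about the algorithm in that range. Gany et al. (2026) apply a similar test of informativeness to GNN stability bounds. Theorem 5.5 has $L$ in place of $L^2$ and allows $\delta_P^r$ to be the actual norm of the cross-client block. Its residual tends to zero with the perturbations.

(3) Like Eq. (1) and Lemma H.4 of [Swift], we use the same labeled nodes in the exact and sampled losses. One may instead draw a fresh batch of $b$ out of $n$ labeled nodes. This reweights the rows of $\nabla\ell^m$, and the squared weight changes sum to $1/b-1/n$. That factor in Appendix A.1 then gains relative error at most $b^{-1/2}$. Hence (2) holds with $G/\sqrt b$ added to $\beta^l$ and $\beta^f$, and part (c) is unaffected.

## 6 NUMERICAL COUNTEREXAMPLES

The printed theorem is false if no restriction is made. In each example below, the weights are scalars, $\sigma(z)=z$, $L_\sigma=0$ and $C_\sigma=B_P=B_X=1$. The constants are evaluated from Eq. (6) in Appendix A.3.

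**1) Short Horizon:** Take one node with $P=X=1$ and no sampling error. Let $L=M=K=I=T=1$ and $B_W=\theta_0=2$. The loss is $h^2$ on $[-2,2]$, continued along its tangents, so $L_F=2$ and $\theta_1=0$. The left side of (3) is $16$. The right side is at most $12$ with the printed constants and equals $8$ with the corrected ones.

**2) Omitted Input Layer:** Two clients each hold one endpoint of a single edge, so all entries of $P$ equal $1/2$. The features are $0$ and $1$, and the respective losses are $\sin h$ and $0$. Let $L=1$, $K=0$, $\theta_0=0$ and $B_W=\varepsilon$, with no sampling error. Both local gradients vanish, so $\theta_t=0$ throughout. Since $\mathcal L(w)=\frac12\sin(w/2)$, the left side of (3) is $1/16$. The printed $B_H$ equals $\varepsilon$, and every printed $B_{\Delta G}$ is $\mathcal O(\varepsilon)$. Thus (3) fails for small $\varepsilon$ and all large $T$.

**3) Incorrectly Solved Recurrence:** Take one node with $P=X=1$, and use $0.99$ as its sampled propagation matrix. This is not a neighbor sampler, but it meets every condition that the analysis in [Swift] places on sampled matrices. Let $L=2$, $M=K=I=B_W=1$ and $\theta_0=(1,1)$. Let $\ell'(h)$ be $5100(h-0.99^2)$ clipped to $[-100,100]$.

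The sampled gradient vanishes and the true gradient is $(100,100)$, so the left side of (3) is $20000$. The printed constants are $B_{\Delta H}=0.01$, $B_{\Delta D}=52$ and $B^f_{\Delta G}=54$, giving the residual $11664$. As $\Gamma<2$, inequality (3) fails for every $T$. The residual in (2) is $21632$, within $9\%$ of the true value.

## 7 CONCLUSION

Each directional derivative of a GCN loss in one weight matrix is a single product. Adding the relative errors of its factors gives every estimate needed for the convergence of Swift-FedGNN. The resulting bound implies the corrected theorem of [Swift] and reduces its residual.

## REFERENCES

[Swift] *Swift-FedGNN: Federated graph learning with low communication and sample complexities.* Manuscript. Numbering refers to the version with proofs in Appendix H.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

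J. Bernstein, A. Vahdat, Y. Yue, and M.-Y. Liu. On the distance between two neural networks and the stability of learning. *NeurIPS*, 2020.

L. Béthune et al. DP-SGD without clipping: The Lipschitz neural network way. arXiv:2305.16202, 2023.

W. Cong, M. Ramezani, and M. Mahdavi. On the importance of sampling in training GCNs: Tighter analysis and variance reduction. arXiv:2103.02696, 2021.

A. Gany, P. Landrier, B. Cautis, L. V. S. Lakshmanan, and S. Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.

Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska, and R. K. Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms.* Second edition, SIAM, 2002.

T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

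S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.

R. Liao, R. Urtasun, and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. *ICLR*, 2021.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

M. Ramezani et al. Learn locally, correct globally: A distributed algorithm for training graph neural networks. *ICLR*, 2022.

## A PROOFS OF THEOREMS 5.5 AND 5.6

### A.1 Errors of Gradients: Proof of Lemma 5.4

Every quantity $A$ computed from $(\theta,\xi)$ has a counterpart $\tilde A$ computed from $(\tilde\theta,\tilde\xi)$. Say that $A$ has *size* $a$ and *relative error* $\varepsilon$, written $A:(a,\varepsilon)$, if

$$\|A\|,\|\tilde A\|\le a\qquad\text{and}\qquad\|A-\tilde A\|\le a\varepsilon.$$

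For any bilinear product with $\|AB\|\le\|A\|\|B\|$, the identity $AB-\tilde A\tilde B=(A-\tilde A)B+\tilde A(B-\tilde B)$ gives

$$A:(a,\varepsilon_1),\quad B:(b,\varepsilon_2)\quad\Longrightarrow\quad AB:(ab,\ \varepsilon_1+\varepsilon_2).\tag{4}$$

This covers matrix products and inner products. It also covers entrywise multiplication by $S_j=\sigma'(Z_j)$, when $S_j$ is measured by its largest absolute entry.

Applying $\sigma$ multiplies the size by $C_\sigma$ and preserves the relative error. Put $\eta_j=\delta_X/B_X+j(\delta_P/B_P+\delta_W/B_W)$, so that $\eta_j\le\eta$. Induction on (1) gives

$$H_j:(q^jB_X,\ \eta_j),\qquad Z_j:(q^jB_X/C_\sigma,\ \eta_j).$$

Since $\sigma'$ and $\nabla\ell^m$ are bounded and Lipschitz,

$$S_j:\Big(C_\sigma,\ \frac{L_\sigma B_X}{C_\sigma^2}q^j\eta\Big),\qquad\nabla\ell^m(H_L):\Big(C_\ell,\ \frac{L_\ell B_X}{C_\ell}q^L\eta\Big).\tag{5}$$

Fix a layer $k$ and a direction $V$ with $\|V\|=1$. Write $J_j$ for the linear map $Y\mapsto S_j\circ(P_jYW_j)$, where $\circ$ is the entrywise product. The chain rule gives

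$$\langle\nabla_{W_k}F^m,V\rangle=\Big\langle\nabla\ell^m(H_L),\ J_L\cdots J_{k+1}\big(S_k\circ(P_kH_{k-1}V)\big)\Big\rangle.$$

This is a product in which each of the following factors appears once:

$$V,\qquad H_{k-1},\qquad P_k,\dots,P_L,\qquad W_{k+1},\dots,W_L,\qquad S_k,\dots,S_L,\qquad\nabla\ell^m(H_L).$$

Their sizes multiply to $q^{k-1}B_X(C_\sigma B_P)^{L-k+1}B_W^{L-k}C_\ell=G$. The direction $V$ has no error. The relative errors of $H_{k-1}$, the $P_j$ and the $W_j$ total at most $\eta$, and those in (5) total at most $(\Lambda-1)\eta$. By (4), the product has size $G$ and relative error $\Lambda\eta$.

As $V$ is arbitrary, $\nabla_{W_k}F^m:(G,\Lambda\eta)$. Summing squares over the $L$ layers proves both bounds. $\square$

### A.2 Main Proof: Theorem 5.5

Write $\nabla_t=\nabla\mathcal L(\theta_t)$. Smoothness on the convex set $\Theta$, together with $\alpha L_F\le1$, gives

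$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\alpha\langle\nabla_t,g_t\rangle+\frac\alpha2\|g_t\|^2=\frac\alpha2\big(\|g_t-\nabla_t\|^2-\|\nabla_t\|^2\big).$$

Sum over $t$ and apply convexity of $\|\cdot\|^2$ to the average over clients:

$$\frac1T\sum_t\|\nabla_t\|^2\le\frac{2\Gamma}{\alpha T}+\frac1{MT}\sum_{t,m}\big\|\nabla F^m(\theta_t;\xi^m_t)-\nabla F^m(\theta_t;\xi^m_{full})\big\|^2.$$

Now use Lemma 5.4 with $\delta_W=0$. A fraction $\rho_T$ of the summands come from cross-client steps, and each is at most $L(\beta^f)^2$. In every other summand the two inputs are within $(\delta^l_X+\delta^r_X,\ \delta^l_P+\delta^r_P)$, so it is at most $L(\beta^l+\beta^r)^2$. $\square$

### A.3 Comparison of Constants: Theorem 5.6

It remains to express (2) in the constants of [Swift]. Take $\delta_P^r=B_P$, as that paper does, and suppress the superscript $l$, $f$ or $r$. With $\kappa=L_\sigma B_PB_W$, its Eqs. (12)–(14) all have the form

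$$\begin{aligned}
B_{\Delta G}&=(C_\sigma+\kappa B_H)B_DU+C_\sigma B_HB_PB_{\Delta D},&U&=B_H\delta_P+B_PB_{\Delta H},\\
B_H&=\max_jq^jB_X,&B_D&=\max_{0\le i<L}q^iC_\ell,\\
B_{\Delta H}&=\max_j\big([c_H]_j+q^j\delta_X\big),&c_H&=C_\sigma B_WB_H\delta_P,\\
B_{\Delta D}&=\max_{0\le i<L}\big([c_D]_i+q^iL_\ell B_{\Delta H}\big),&c_D&=B_WB_D(C_\sigma\delta_P+\kappa U).
\end{aligned}\tag{6}$$

The **printed** constants use $1\le j\le L$ and $[c]_j=c^j$. The **corrected** constants use $0\le j\le L$ and $[c]_j=c\sum_{i=0}^{j-1}q^i$.

**Lemma A.1.** *We have $\beta\le B_{\Delta G}$ for the corrected constants, and for the printed constants when $q\ge2$.*

*Proof.* Put $s=\sum_{i=0}^{L-1}q^i$ and $E=q^{L-1}(B_P\delta_X+LB_X\delta_P)$. Expanding the definition of $\beta$ gives

$$\beta=(C_\sigma+\kappa sB_X)\,C_\ell E+C_\sigma L_\ell q^LB_XE.\tag{7}$$

*Corrected constants.* For $0\le i<j\le L$ we have $B_Pc_Hq^i=q^{i+1}B_H\delta_P\ge q^jB_X\delta_P$. Hence

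$$B_PB_{\Delta H}\ge q^j(B_P\delta_X+jB_X\delta_P)\qquad(0\le j\le L).$$

The case $j=L$ gives $B_PB_{\Delta H}\ge qE$. The case $j=L-1$, with $B_H\ge q^{L-1}B_X$, gives $U\ge E$. Also $C_\sigma B_P[c_D]_{L-1}\ge(s-1)\kappa B_DU$. Taking $i=L-1$ in $B_{\Delta D}$ therefore yields

$$B_{\Delta G}\ge(C_\sigma+\kappa sB_H)B_DE+C_\sigma L_\ell q^LB_HE.$$

This is at least (7), since $B_H\ge B_X$ and $B_D\ge C_\ell$.

*Printed constants, $q\ge2$.* Now $B_H=q^LB_X\ge sB_X$ and $B_D=q^{L-1}C_\ell$. The terms $j=L$ and $j=1$ show that $B_PB_{\Delta H}$ is at least both $q^LB_P\delta_X$ and $q^{L+1}B_X\delta_P$. Thus

$$E\le(q^{-1}+Lq^{-2})B_PB_{\Delta H}\le q^{L-1}B_PB_{\Delta H}.$$

It follows that $B_DU\ge C_\ell E$ and $B_PB_{\Delta D}\ge L_\ell E$. Substituting into (6) gives at least (7). $\square$

*Proof of Theorem 5.6.* Put $A=B^l_{\Delta G}+B^r_{\Delta G}$ and $B=B^f_{\Delta G}$. The residual in (3) is $L^2[(1-\rho)A^2+\rho B^2]$.

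In all three cases $B_H\ge q^{L-1}B_X$. Since $\delta_P^r=B_P$, Eq. (6) gives $A\ge C_\sigma B_DB_HB_P\ge G$. By Lemma 5.4,

$$\|\nabla\mathcal L(\theta)\|^2\le LA^2\qquad\text{for all }\theta\in\Theta.\tag{8}$$

In case (c) we have $(1-\rho)L\ge1$, so (8) already proves (3).

Consider cases (a) and (b). If $B>A$, the residual is at least $L^2A^2$, and (8) again suffices. If $B\le A$, then Theorem 5.5, Lemma A.1 and $\rho_T\ge\rho$ give

$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Gamma}{\alpha T}+L\big[(1-\rho)A^2+\rho B^2\big].$$

Finally, $L\le L^2$, and $\alpha T$ equals $\sqrt{MT}$ when $T\ge ML_F^2$ and $T/L_F$ otherwise. $\square$
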